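\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Convergence Proof for Langevin Sampling with\\ Birth-Death Process and Exploration Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Multimodal distributions are hard to sample by local moves. Tan and Lu added a birth-death process and an exploration component to Langevin dynamics, and showed that the mean-field limit converges in $\chi^2$-divergence at a rate independent of the energy barriers. We give a short, self-contained proof of their theorem. The idea is to treat the two added mechanisms as a single logistic reaction. One explicit function $q_t$ then governs the whole evolution: the relative density stays above $1-q_t$, and the divergence divided by $q_t^2$ never increases. Each of these facts follows by testing the equation against one function. Both estimates of Tan and Lu follow, the first after restoring a constant without which it fails at the initial time.
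\end{abstract}

\bigskip

\noindent\textbf{Keywords:} Langevin sampling, birth-death, $\chi^2$-divergence, logistic equation

\medskip

\noindent\textbf{MSC Codes:} 65C05, 35B40, 35Q84

\section{Introduction}

A Langevin sampler equilibrates quickly inside one mode of a target distribution $\pi$, but it may need a very long time to move between modes. A birth-death process \cite{LLN} helps by shifting mass among the modes that the sampler already occupies. The BDEC algorithm of Tan and Lu \cite{TL} also supplies the missing modes: an exploration component locates them at a warmer temperature and offers them to the sampler through a Metropolis-Hastings (MH) step.

The main theorem on BDEC \cite[Theorem 3.5]{TL} concerns its mean-field density $\rho_t$. Suppose that the MH step has frequency $\tau_2$ and that its proposal dominates $c\pi$, and put $a=\tau_2c$. Then the $\chi^2$-divergence of $\rho_t$ from $\pi$ decays with asymptotic rate at least $2(1+a)$. Moreover, the rate $2(1+a-\delta)$ is in force after a waiting time that is logarithmic in both $1/a$ and $1/\delta$.

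The proof in \cite{TL} bounds $\rho_t/\pi$ from below in two phases. In the first, the MH step creates a positive lower bound; in the second, the birth-death process amplifies it. This takes three perturbed maximum principle arguments, the last in the variable $\log\frac{\rho_t}{\pi-\rho_t}$. The phases are joined at an intermediate time, which is then optimized. The lower bound is turned into a decay rate by a Cauchy-Schwarz inequality involving the reverse $\chi^2$-divergence.

\paragraph{Our contribution}
We observe that there is no need to separate the phases. In the equation for $g=\rho_t/\pi$, the MH step contributes $a(1-g)$ and the birth-death process contributes $g(1-g)$. Everything else is either dissipative or nonnegative. This suggests comparing $g$ with the solution of
\[
m'=(a+m)(1-m)
\]
that starts from $0$. The factor $a+m$ is the decay rate of $1-m$, and it turns out to be a decay rate for $\|g-1\|_{L^2(\pi)}$ as well. The three maximum principle arguments are replaced by one line of energy estimate, which uses only the dissipativity needed for the divergence anyway. The change of variable, the joining of phases, the optimization and the reverse divergence all disappear. The resulting bound is also stronger than those of \cite{TL}.

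\paragraph{Related works}
The closest work is \cite{TL}. We keep its general plan of feeding a lower bound on $\rho_t/\pi$ into a dissipation identity. That plan was used earlier for birth-death dynamics by Lu, Lu and Nolen \cite{LLN} and by Lu, Slep\v{c}ev and Wang \cite{LSW}, whose Section 3 treats the pure $\chi^2$ flow. The logistic lower bound for birth-death alone, which is the case $a=0$ with a positive starting value, appears in \cite[Lemma 3.4]{TL}. The first version \cite{TLv1} of that paper has a shorter argument, which differentiates along a curve of minimum points. It covers only the first of the two estimates, and its lower bound would give a waiting time of order $a^{-1}\log(1/\delta)$. For related flows without the MH term, \cite{LWZ,CCHHW} obtain decay in terms of the reverse $\chi^2$-divergence, which can be infinite for the initial data allowed here.

The individual tools we use are classical. Splitting a multiple of $\pi$ off an independence sampler is Doeblin's minorization, as in \cite{MT}. Proving a pointwise bound by testing against a positive part is Stampacchia's truncation method \cite{S}; it was applied to equations of birth-death type, with a stationary barrier, in \cite[Lemma 3.2]{KV}. Comparing two variances through a bound on the density ratio is the perturbation argument of Holley and Stroock \cite{HS}. No result from these papers is assumed below.

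\section{The Dynamics}

We use the notation of \cite{TL}, with brackets for averages.

\subsection*{Notations}
\begin{itemize}
\item $\pi\propto e^{-V}$, the target density on $\Omega$, and $\avg{f}=\int_\Omega f\pi\,dx$;
\item $\rho_t$ and $\hat\rho_t$, the probability densities of the sampler and of the MH proposal;
\item $g_t=\rho_t/\pi$ and $\hat g_t=\hat\rho_t/\pi$, so that $g_t\ge0$ and $\avg{g_t}=1$;
\item $R_t(x,y)=\min\{\hat g_t(x),\hat g_t(y)\}$, the symmetric MH kernel;
\item $D_t=\avg{(g_t-1)^2}$, the $\chi^2$-divergence, and $\bar g_t=\avg{g_t^2}=1+D_t$.
\end{itemize}

\subsection{Mean-field equation}
Let $\tau_1$ and $\tau_2$ be the frequencies of the birth-death and MH steps. Written for the relative density, the mean-field equation of BDEC is
\begin{equation}
\label{eq:g}
\partial_tg_t=\Delta g_t-\nabla V\cdot\nabla g_t+\tau_1g_t(\bar g_t-g_t)
+\tau_2\int_\Omega R_t(x,y)\bigl(g_t(y)-g_t(x)\bigr)\pi(y)\,dy.
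\end{equation}
As in \cite{TL}, we consider a given classical solution. Thus $g$ is continuous, and so are $\partial_tg$, $\nabla g$ and $\nabla^2g$. For the derivatives we allow a locally finite set of exceptional times, such as the initial time and the times at which the proposal is updated.

\section{Theoretical Analysis}

\subsection{Main results}

The two hypotheses are those of \cite{TL}.

\begin{assumption}
\label{asp:explored}
There are $t_0\ge0$ and $c>0$ such that $\hat g_t\ge c$ on $\Omega$ for every $t\ge t_0$.
\end{assumption}

\begin{assumption}
\label{asp:periodic}
The domain is compact and the boundary conditions are periodic; that is, \eqref{eq:g} is posed on a flat torus $\Omega$, with $V\in C^1(\Omega)$.
\end{assumption}

Take $\tau_1=1$ and put $a=\tau_2c$. We remove the constant $c$ from the MH kernel and group what is left with the diffusion:
\[
\cL_tf(x)=\Delta f-\nabla V\cdot\nabla f+\tau_2\int_\Omega\bigl(R_t(x,y)-c\bigr)\bigl(f(y)-f(x)\bigr)\pi(y)\,dy.
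\]
Since $\avg{g_t}=1$ and $\bar g_t=1+D_t$, equation \eqref{eq:g} becomes
\begin{align}
\partial_tg_t&=\cL_tg_t+a(1-g_t)+g_t(\bar g_t-g_t) \label{eq:split}\\
&=\cL_tg_t+F(g_t)+D_tg_t,\qquad F(r):=(a+r)(1-r). \label{eq:logistic}
\end{align}
All we need to know about $\cL_t$ is a sign. The few lines that verify it are in Appendix~\ref{ap:proof}.

\begin{lemma}
\label{lem:sign}
Under Assumptions~\ref{asp:explored} and~\ref{asp:periodic}, $\avg{\phi(f)\,\cL_tf}\le0$ for all $t\ge t_0$, all $f\in C^2(\Omega)$ and all nondecreasing Lipschitz functions $\phi:\mathbb{R}\to\mathbb{R}$.
\end{lemma}

The solution of $m'=F(m)$ with $m_{t_0}=0$ is $m_t=1-q_t$, where
\begin{equation}
\label{eq:q}
q_t=\frac{1+a}{1+ae^{(1+a)(t-t_0)}}\in(0,1],\qquad q_t'=-(1+a-q_t)\,q_t\qquad(t\ge t_0).
\end{equation}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{asp:explored} and~\ref{asp:periodic} hold, and let $g_t$ solve \eqref{eq:g} for $t\ge t_0$ with $\tau_1=1$ and $\tau_2>0$. Then
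\begin{equation}
\label{eq:main}
g_t\ge1-q_t\quad\text{and}\quad D_t\le D_s\,(q_t/q_s)^2\qquad\text{for }t_0\le s\le t.
\end{equation}
In particular, with $a=\tau_2c$,
\begin{equation}
\label{eq:first}
D_t\le D_{t_0}\exp\Bigl\{-2(a+1)(t-t_0)-\frac2a e^{-a(t-t_0)}+\frac2a\Bigr\}\qquad\text{for }t\ge t_0,
\end{equation}
and for each $\delta\in(0,1-a)$,
\begin{equation}
\label{eq:second}
D_t\le D_{t_*}\exp\{-2(a+1-\delta)(t-t_*)\}\qquad\text{for }t\ge t_*,
\end{equation}
where $t_*=t_0-\log\delta+\frac1a\log\frac1a-(\frac1a-1)\log(\frac1a-1)$.
\end{theorem}

Estimates \eqref{eq:first} and \eqref{eq:second} are \cite[Theorem 3.5]{TL}, with one necessary correction. There, \eqref{eq:first} is printed without the term $+2/a$. At $t=t_0$ it would then read $D_{t_0}\le e^{-2/a}D_{t_0}$, which is false unless $\rho_{t_0}=\pi$. The missing term is a constant of integration: the differential inequality in \cite{TL} integrates to \eqref{eq:first}, and the corresponding term is present in \cite[Corollary 1]{TLv1}. Estimate \eqref{eq:second} is exactly as stated in \cite{TL}.

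\subsection{Proof of Main Theorem}

\begin{proof}
Shift time so that $t_0=0$. We omit the subscript $t$ where possible.

\medskip
1. \emph{The lower bound.} Let $w=(m-g)_+$. At each time, $-w$ is a nondecreasing Lipschitz function of $g$, so $\avg{w\,\cL g}\ge0$ by Lemma~\ref{lem:sign}. Also $Dg\ge0$. Hence \eqref{eq:logistic} gives
\[
\frac12\frac{d}{dt}\avg{w^2}
=\avg{w\,(F(m)-\partial_tg)}
\le\avg{w\,(F(m)-F(g))}
=\avg{w^2(1-a-m-g)}
\le\avg{w^2}.
\]
Thus $e^{-2t}\avg{w^2}$ is nonincreasing. It vanishes at $t=0$, because $m_0=0\le g_0$. Therefore $g\ge m$ at all times.

\medskip
2. \emph{The divergence.} Since $\avg{g(\bar g-g)}=0$, step 1 yields
\begin{equation}
\label{eq:var}
\avg{g^2(\bar g-g)}=-\avg{g\,(g-\bar g)^2}\le-m\avg{(g-\bar g)^2}=-m(D+D^2).
\end{equation}
Now test \eqref{eq:split} against $g$. We have $\avg{g\,\cL g}\le0$ by Lemma~\ref{lem:sign}, and $\avg{g(1-g)}=-D$, so
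\[
\tfrac12D'\le-(a+m)D=-(1+a-q)D.
\]
Integrating and using \eqref{eq:q}, we complete the proof of \eqref{eq:main}:
\begin{equation}
\label{eq:int}
D_t\le D_s\exp\Bigl\{-2\int_s^t(1+a-q_r)\,dr\Bigr\}=D_s\,(q_t/q_s)^2.
\end{equation}

\medskip
3. \emph{The two estimates.} From $q'\le-aq$ we get $q_r\le e^{-ar}$, and then \eqref{eq:int} with $s=0$ gives \eqref{eq:first}. In \eqref{eq:second} we have $a<1$. Together with $e^x\ge1+x$, this gives $e^{-r}+ae^{ar}\ge a(ae^{-r}+e^{ar})\ge a(1+a)$, whence
\[
q_r=\frac{(1+a)e^{-r}}{e^{-r}+ae^{ar}}\le\frac{e^{-r}}a\le\delta\qquad\text{for }r\ge\log\frac1{a\delta}.
\]
Since $t_*=\log\frac1{a\delta}+\frac{1-a}a\log\frac1{1-a}\ge\log\frac1{a\delta}>0$, taking $s=t_*$ in \eqref{eq:int} gives \eqref{eq:second}.
\end{proof}

\subsection{Further discussion}

The following by-products are not needed for Theorem~\ref{thm:main}. We keep $t_0=0$.

\begin{remark}
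Steps 1 and 2 work for any $\tau_1,\tau_2\ge0$ and any starting value $m_0\in[0,1)$ with $m_0\le\inf g_0$. Take $F(r)=(a+\tau_1r)(1-r)$. Step 1 then ends with $\tau_1\avg{w^2}$, and step 2 gives $D'\le-2(a+\tau_1m)D$, so $D/(1-m)^2$ is again nonincreasing. For example, if $\tau_1=1$, $\tau_2=0$ and $g_0\ge e^{-M}$ with $M>0$, then
\[
D_t\le D_0\bigl(1+e^{-M}(e^t-1)\bigr)^{-2}.
\]
\end{remark}

\begin{remark}
In the setting of Theorem~\ref{thm:main}, keeping the term $mD^2$ of \eqref{eq:var} removes the dependence on the initial density. As long as $D>0$, it gives $(q^2/D)'\ge2mq^2\ge2m(1-m)m'/(1+a)$. Integrating, $q^2/D\ge(m^2-\frac23m^3)/(1+a)\ge m^2/(3(1+a))$. Hence
\[
D_t\le\frac{3(1+a)^3}{a^2\,(e^{(1+a)t}-1)^2}\qquad\text{for all }t>0.
\]
\end{remark}

\begin{remark}
\label{rm:sharp}
If the Langevin terms are deleted from \eqref{eq:g}, the proof still applies to bounded solutions, and the factor in $D_t\le D_0q_t^2$ is optimal. Take $\hat\rho_t=\pi$, $c=1$ and a set $A$ with $\eta=\pi(A)/\pi(A^c)\in(0,\infty)$. The function equal to $1-p_t$ on $A$ and to $1+\eta p_t$ elsewhere is a solution when
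\[
p'=-(1+a-p)p-\eta p^2(1-p),\qquad p_0=1.
\]
It has $D_t=\eta p_t^2$, so $D_t/D_0=p_t^2\to q_t^2$ as $\eta\to0$.
\end{remark}

\section{Limitations and Further Work}

The convergence of mean-field BDEC reduces to one logistic equation. The argument leaves several matters untouched.
\begin{itemize}
\item The diffusion enters only through its sign. Remark~\ref{rm:sharp} indicates that a better bound would have to use it quantitatively.
\item The constant $c$ is taken as given. It depends on the quality of the proposal and may be very small in high dimension; see \cite[Section 3.3]{TL}.
\item We do not estimate the errors caused by finitely many particles, by kernel density estimation or by time discretization.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:sign}}
\label{ap:proof}

\begin{proof}
Write $\Delta f-\nabla V\cdot\nabla f=\pi^{-1}\nabla\cdot(\pi\nabla f)$ and integrate by parts; periodicity leaves no boundary term. Symmetrize the jump part in $x$ and $y$, which is allowed because $0\le R_t(x,y)\le\hat g_t(x)$ and $\avg{\hat g_t}<\infty$. With $h=\phi(f)$, this gives
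\begin{align*}
\avg{h\,\cL_tf}={}&-\avg{\nabla h\cdot\nabla f}\\
&-\frac{\tau_2}2\iint_{\Omega^2}\bigl(R_t(x,y)-c\bigr)\bigl(h(y)-h(x)\bigr)\bigl(f(y)-f(x)\bigr)\pi(x)\pi(y)\,dx\,dy.
\end{align*}
Both integrands are nonnegative almost everywhere, since $\phi$ is nondecreasing and $R_t\ge c$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{CCHHW}
J.~A. Carrillo, Y.~Chen, D.~Z. Huang, J.~Huang, and D.~Wei.
Fisher-Rao gradient flow: geodesic convexity and functional inequalities.
arXiv:2407.15693, 2024.

\bibitem{HS}
R.~Holley and D.~Stroock.
Logarithmic Sobolev inequalities and stochastic Ising models.
\emph{J. Stat. Phys.}, 46, 1987.

\bibitem{KV}
S.~Kondratyev and D.~Vorotnikov.
Spherical Hellinger-Kantorovich gradient flows.
\emph{SIAM J. Math. Anal.}, 51, 2019. arXiv:1809.03430.

\bibitem{LWZ}
M.~Lindsey, J.~Weare, and A.~Zhang.
Ensemble Markov chain Monte Carlo with teleporting walkers.
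\emph{SIAM/ASA J. Uncertain. Quantif.}, 10, 2022. arXiv:2106.02686.

\bibitem{LLN}
Y.~Lu, J.~Lu, and J.~Nolen.
Accelerating Langevin sampling with birth-death.
arXiv:1905.09863, 2019.

\bibitem{LSW}
Y.~Lu, D.~Slep\v{c}ev, and L.~Wang.
Birth-death dynamics for sampling: global convergence, approximations and their asymptotics.
\emph{Nonlinearity}, 36, 2023. arXiv:2211.00450.

\bibitem{MT}
K.~L. Mengersen and R.~L. Tweedie.
Rates of convergence of the Hastings and Metropolis algorithms.
\emph{Ann. Statist.}, 24, 1996.

\bibitem{S}
G.~Stampacchia.
Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus.
\emph{Ann. Inst. Fourier}, 15, 1965.

\bibitem{TLv1}
L.~Tan and J.~Lu.
Accelerate Langevin sampling with birth-death process and exploration component.
arXiv:2305.05529, first version, May 2023.

\bibitem{TL}
L.~Tan and J.~Lu.
Accelerated Langevin sampling with birth-death process and exploration component.
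arXiv:2305.05529, revised version.

\end{thebibliography}

\end{document}
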